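\documentclass[twocolumn,pre]{revtex4-1}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tsp}{\mathrm{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EV}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ER}{Erd\H{o}s-R\'{e}nyi}

\begin{document}

\title{One exact transfer function separates node dynamics from motif structure in typical dense directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The response of a network of identical linear nodes is built from two ingredients: the filter of a single node and the motif cumulants of the connectivity. Can the two be told apart when only the response is known? We prove that they can in typical dense directed networks. Let connections be drawn independently, with probabilities bounded away from 0 and 1. Allow any strictly proper node filter that is meromorphic in the Laplace variable; this includes finite dimensional dynamics, delays and all kernels of finite duration. The following holds for all such filters at once, with probability tending to one as the number of nodes $N$ grows. Apart from descriptions that reduce to a single node, no smaller network of identical nodes has the same transfer function. Among the remaining networks of size $N$ with uniform input and readout and no self-connections, the transfer function fixes the node filter and every chain and cycle motif cumulant. A companion result covers every connectivity matrix whose minimal polynomial has degree at least seven, when the input and readout weights are continuous random variables. The main proof determines how complex feedback permutes the poles of the network, by counting motifs modulo a prime. These results concern exact responses and give no bound on sensitivity to noise.
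\end{abstract}

\maketitle

\section{Introduction}

Large networked systems are usually observed through collective signals, such as a field potential in cortex or the total incidence of an infection. A slow decay or a resonance in such a signal has two possible sources. It may be a property of the individual units, or it may be produced by the connections among them. The long timescales of cortical activity are a prominent case, for which both cellular and circuit explanations have been considered~\cite{Murray,Chaudhuri}.

For linear time-invariant nodes, Hu, Brunton, Cain, Mihalas, Kutz and Shea-Brown~\cite{Hu} showed how the two sources combine. The network transfer function is obtained by wrapping the node filter in a ladder of feedback loops, whose gains are the chain motif cumulants. Here we ask whether this construction can be undone when neither ingredient is known. A related inverse question, for network coherence, was raised in~\cite{Hu2014}. We find that (i) for typical dense directed networks, one exact transfer function determines the node filter and all chain and cycle motif cumulants, within the class of meromorphic filters and after the natural normalizations (Theorem~\ref{TH:main} and Corollary~\ref{TH:identify}); (ii) this uniqueness follows from the way in which global feedback permutes the poles (Theorem~\ref{TH:criterion}); and (iii) with continuously distributed input and output weights, the same mechanism works for every connectivity matrix whose minimal polynomial has degree at least seven (Theorem~\ref{TH:weights}).

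Our work links network identification with the algebra of rational functions. Most identifiability results for dynamical networks assume a known graph or a known form of node dynamics, and ask which nodes must be excited or measured~\cite{Weerts,Hendrickx,vanWaarde}. Uncertainty about the dynamics is known to limit what can be reconstructed~\cite{Angulo}. For identical nodes the transfer function is a composition of two functions, as is familiar in systems theory~\cite{FH}, so our question is one about unique decomposition. That subject goes back to Ritt~\cite{Ritt}. The closest results are those of Pakovich~\cite{Pakovich1,Pakovich2}, who proved uniqueness theorems for rational functions in general position.

General position says nothing about binary networks, which form a finite set, and these are the main difficulty here. Random graphs are known to be controllable from a uniform input~\cite{OT,LO}, but we will see that controllability and observability do not give uniqueness. What we need is closer to Eberhard's theorem that the characteristic polynomial of a random integer matrix has a large Galois group~\cite{Eberhard}. For entries 0 and 1, that theorem assumes the extended Riemann hypothesis. We follow the strategy of detecting a Galois group by counting roots over finite fields~\cite{BV,Eberhard}, but treat the gain of a global feedback loop as a second variable. The roots then form a curve, for which the Riemann hypothesis is a theorem of Weil, and our result is unconditional.

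We use the model of~\cite{Hu}. There are $N$ nodes with a common filter $h(s)$, coupled by a real matrix $W$. An input $u$ enters with weights $B$ and an output $y$ is read with weights $C$. In the Laplace domain, $x=h(Wx+Bu)$ and $y=C^\tsp x$. The network transfer function $G=y/u$ is therefore
\begin{equation}
G(s)=F\!\left(\frac{1}{h(s)}\right),\quad F(z)=C^\tsp(zI-W)^{-1}B.
\label{E:compose}
\end{equation}
We call the rational function $F$ the \emph{connectivity function} of the network $(W,B,C)$. Its degree is the \emph{order} of the network. The order is at most $N$, and we say it is \emph{full} when it equals $N$.

By \emph{uniform weights} we mean $B=C=e$, where $e=(1,\ldots,1)^\tsp/\sqrt N$. In this case the main theorem of~\cite{Hu} states that, for large $z$,
\begin{equation}
\frac{1}{F(z)}=z-\sum_{n=1}^{\infty}N^n\kappa_n z^{1-n}.
\label{E:ladder}
\end{equation}
Here $\kappa_n=N^{-n}e^\tsp W(\Theta W)^{n-1}e$, with $\Theta=I-ee^\tsp$, are the chain motif cumulants. The cycle motif cumulants $\kappa^c_n=N^{-n}\mathrm{tr}((\Theta W)^n)$ are determined by the $\kappa_n$ together with the traces of powers of $W$~\cite{Hu}. The coupling strength is included in $W$ throughout.

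\section{Node filter and motif cumulants determined by the transfer function}
\label{S:main}

We call a node filter \emph{admissible} if it is meromorphic in the whole $s$-plane, is real on the real axis, is not identically zero, and tends to zero as $s\to+\infty$. This covers strictly proper rational filters, with or without delays. It also covers the Laplace transform of any nonzero integrable kernel of finite duration, so the class is infinite dimensional.

Two ambiguities in Eq.~\eqref{E:compose} are always present. First, the entire system can be regarded as one node with filter $G$, which is a description of order one. Second, a node may itself be a network of smaller units with filter $\tilde h$. Then $1/h=S(1/\tilde h)$ for a rational function $S$, and the system is a network of the smaller units with connectivity function $F\circ S$. The following property says that there is no other ambiguity.

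\begin{definition}
A network of order at least two is \emph{rigid} if the following holds. Whenever
\[
F(X(s))=R(Y(s))
\]
for a rational function $R$ of degree at least two and nonconstant meromorphic functions $X,Y$ on $\CC$, there is a rational function $S$ such that $X=S\circ Y$ and $R=F\circ S$.
\end{definition}

Rigidity is a property of $F$ alone. It is unaffected by multiplying $W$, $B$ or $C$ by nonzero constants. Our main result is that typical dense directed networks have it.

\begin{theorem}
\label{TH:main}
Fix $0<\alpha\le 1/2$. Let $A$ be a random $N\times N$ integer matrix with a fixed diagonal and independent off-diagonal entries. Suppose that each off-diagonal entry takes two distinct values, at most $1/\alpha$ apart, with probability at least $\alpha$ each. Let $b,c\in\{0,1\}^N$ be fixed nonzero vectors. Then the network $(A,b,c)$ is rigid and has full order, with probability tending to one as $N\to\infty$. The convergence is uniform over $b$, $c$ and the distributions of the entries.
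\end{theorem}

The theorem includes directed \ER{} graphs with fixed connection probability, and hence almost all directed graphs. The entries need not be identically distributed, so it also includes block models with connection probabilities in $[\alpha,1-\alpha]$, whose higher motif cumulants need not vanish. Weights of both signs are allowed. The input and readout may involve all nodes, a population or a single node.

The next statement spells out what can be inferred from the response. It needs no assumption of weak coupling or stability.

\begin{corollary}
\label{TH:identify}
Consider a rigid network of full order $N$ with an admissible node filter $h$. Suppose that a second network has the same transfer function, where the second network has $\tilde N$ nodes, arbitrary real weights, order $\tilde n\ge2$ and an admissible filter $\tilde h$.
\begin{enumerate}
\item[(i)] The order $\tilde n$ is a multiple of $N$, so $\tilde N\ge N$. The filter $h$ is the transfer function of a network of $\tilde n/N$ nodes with filter $\tilde h$.
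\item[(ii)] If $\tilde N<2N$, or if the second network is also rigid, then $1/h=\gamma/\tilde h+\lambda$ for constants $\gamma\neq0$ and $\lambda$. That is, the filters differ only by a gain and a self-feedback.
\item[(iii)] Suppose both networks have uniform weights and no self-connections. If $\tilde N\le N$, or if the second network is also rigid and of full order, then $\tilde N=N$ and $\tilde h=h$. The two networks also have the same eigenvalues and the same $\kappa_n$ and $\kappa_n^c$ for all $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Rigidity gives $1/h=S(1/\tilde h)$ and $\tilde F=F\circ S$, so $\tilde n=N\deg S$. The function $S$ is real because both filters are. Letting $s\to+\infty$ shows that $S(\infty)=\infty$. Thus $1/S$ is strictly proper, and its companion realization is a network on $\deg S$ nodes. This proves (i).

Under either hypothesis of (ii) we have $\tilde n=N$; in the second case this is because $\tilde n$ also divides $N$. Hence $S(z)=\gamma z+\lambda$.

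In (iii) we have $\tilde n=\tilde N=N$ and $\tilde F(z)=F(\gamma z+\lambda)$. Both $F$ and $\tilde F$ behave as $1/z$ at infinity, so $\gamma=1$. Their poles are the eigenvalues of the two matrices, with multiplicity. Both traces vanish, so $\lambda=0$. Therefore $\tilde h=h$ and $\tilde F=F$. Equation~\eqref{E:ladder} now gives the chain cumulants, and the eigenvalues then give the cycle cumulants.
\end{proof}

For rational $h$ this amounts to a recipe. Among all rational decompositions $G=R\circ Y$ with $\deg R\ge2$, take one with $\deg R$ smallest. That degree is $N$, and $Y$ equals $1/h$ up to a fractional linear transformation, which the normalizations above determine.

Theorem~\ref{TH:main} is proved in Sec.~\ref{S:prime}, using a criterion from Sec.~\ref{S:criterion}.

\section{Systems whose response hides their nodes}
\label{S:examples}

We first give three examples that show why restrictions on the network and on the filter are needed.

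\subsection{Uniform degrees}
With uniform weights and uniform in- or out-degrees, $\kappa_n=0$ for all $n\ge2$~\cite{Hu}. The network has order one and $1/G=1/h-N\kappa_1$. Any change in $\kappa_1$ can be absorbed into $h$.

\subsection{Feedforward networks of full order}
Take $m\ge2$ nodes and uniform weights, with $W_{ij}=1/m$ for $i>j$ and $W_{ij}=0$ otherwise. There are $\binom mk$ chains on $k$ nodes, so
\[
G=(1+h/m)^m-1.
\]
This network has full order. Now let $\varphi(s)=(s+2)/(s+1)$ and choose the stable filter $h=m(\varphi^{m'}-1)$, where $m'\ge2$. Then $G=\varphi^{mm'}-1$, which is symmetric in $m$ and $m'$. Feedforward networks of any two sizes can thus have identical responses, although both are controllable and observable.

\subsection{Filters without a meromorphic continuation}
Take any two networks with uniform weights and any integrable kernel $h(t)$. The functions $\Phi(\zeta)=F(1/\zeta)$ and $\tilde\Phi(\zeta)=\tilde F(1/\zeta)$ have the form $\zeta+O(\zeta^2)$. Hence $\tilde\Phi^{-1}\circ\Phi=\sum_{k\ge1}a_k\zeta^k$ converges near zero. For large $\sigma$, the series of convolution powers $\tilde h=\sum_k a_kh^{*k}$ converges in the norm $\int_0^\infty|\cdot|\exp(-\sigma t)\,dt$. The second network with kernel $\tilde h$ then has the same response as the first with kernel $h$. If all causal kernels are allowed, the response therefore places no constraint on the connectivity.

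\section{A criterion for rigidity based on global feedback}
\label{S:criterion}

Feeding the output back to the input with gain $t$ replaces $W$ by $W+tBC^\tsp$. For uniform weights this shifts $\kappa_1$ and leaves the other chain cumulants unchanged~\cite{Hu}. Write $F=P/Q$ in lowest terms, with $Q$ monic of degree $n$. The poles of the new connectivity function are the roots of $Q-tP$, that is, the solutions of $F(z)=1/t$.

When $t$ travels around a closed loop in the complex plane, avoiding collisions of these roots, the roots are permuted. The resulting permutations form the \emph{monodromy group} of $F$, which is the Galois group of $Q-tP$ over $\CC(t)$. Its use in feedback theory goes back to Brockett~\cite{Brockett}. We call a solution of $F(z)=v$ \emph{simple} if it has multiplicity one.

\begin{theorem}
\label{TH:criterion}
A network of order $n\ge7$ is rigid if both of the following hold.
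\begin{enumerate}
\item[(a)] The monodromy group of $F$ contains the alternating group on $n$ points.
\item[(b)] For every $v\in\CC\cup\{\infty\}$, with at most one exception, $F(z)=v$ has at least five simple solutions.
\end{enumerate}
\end{theorem}

The proof uses genus estimates of the kind found in~\cite{GS,Pakovich1,Pakovich2}. Condition (b) is much weaker than requiring all critical values to be distinct, and this is what will let us verify it for binary networks.

\begin{proof}
The \emph{index} of a permutation is the number of points minus the number of cycles. For a connected branched cover of the sphere of degree $m$ and genus $g$, the Riemann--Hurwitz formula says that the indices of the local monodromy permutations sum to $2m+2g-2$. For a rational function of degree $m$ they sum to $2m-2$. Any one value contributes at most $m-1$, so the other values together contribute at least $m-1$.

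Let $\Omega$ be the splitting field of $Q-tP$ over $\CC(t)$, with Galois group $\Gamma$. By (a), $\Gamma$ is transitive on sets of $d$ roots for each $d$. Let $g_d$ be the genus of the subfield fixed by the stabilizer of such a set. We first show that
\begin{equation}
g_d\ge g_2\ge2\qquad(2\le d\le n-2).
\label{E:genus}
\end{equation}

Consider a permutation with cycle lengths $a_1,\ldots,a_{n-\iota}$, index $\iota$ and $o$ fixed points. Its number of orbits on ordered pairs of distinct points is
\[
\sum_{i,j}\gcd(a_i,a_j)-(n-\iota)\le(n-1)(n-\iota)-o\iota.
\]
Here we bounded $\gcd(a_i,a_j)$ by $1$ when $a_j=1$, and by $a_i$ otherwise. There is one orbit equal to its own reversal for each cycle of even length, and there are at most $\iota$ such cycles. The number of orbits on unordered pairs is thus at most $\binom n2-(n-2+o)\iota/2$. Summing over all local monodromy permutations and using (b),
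\begin{align*}
2g_2-2&\ge-n(n-1)+(n-2)(n-1)+\tfrac52(n-1)\\
&=(n-1)/2>0.
\end{align*}
Next, $g_d$ is the dimension of the space of holomorphic differentials of $\Omega$ fixed by the stabilizer of a $d$-set. By Frobenius reciprocity, this is the dimension of the space of $\Gamma$-equivariant linear maps from the permutation representation on $d$-sets to the differentials. By Young's rule, that representation contains the one on $2$-sets as a direct summand when $2\le d\le n-2$. This proves Eq.~\eqref{E:genus}.

Now suppose $F(X)=R(Y)$ with $m=\deg R\ge2$, and identify $t$ with $1/F(X)$. The field $L=\CC(X,Y)$ is the function field of a compact Riemann surface that receives a nonconstant holomorphic map from $\CC$. By Picard's theorem its genus $g$ is at most one. View $L$ and $\Omega$ inside a common algebraic closure. Let $\Delta$ be the set of roots of $Q-tP$ that are conjugate to $X$ over $\CC(Y)$, and put $d=|\Delta|$. We exclude every case except $d=1$.

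If $2\le d\le n-2$, the elementary symmetric functions of $\Delta$ lie in $\CC(Y)$. Over $\CC(t)$ they generate a field of genus $g_d\ge2$, which cannot lie inside a field of genus zero.

If $d=n-1$, the remaining root $X'$ lies in $\CC(Y)$. Then $L$ contains $t$, $X+X'$ and $XX'$, so $g\ge g_2\ge2$.

If $d=n$, then $[L:\CC(X)]=m$, and the corresponding cover of the $X$-sphere is the pullback of $R$ by $F$. Above a simple solution of $F(z)=v$, this cover has the same index as $R$ has above $v$. By (b),
\[
2g-2\ge-2m+5(m-1)>0,
\]
which is again impossible.

Hence $d=1$, so $X=S(Y)$ for a rational function $S$. Since $Y$ is nonconstant, $R=F\circ S$.
\end{proof}

\section{Arbitrary connectivity with random input and output weights}
\label{S:weights}

Hu et al.\ also consider random input and output weights. When these have a continuous distribution, the criterion can be checked by a dimension count, and the connectivity need not be random at all.

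\begin{theorem}
\label{TH:weights}
Let $W$ be any real matrix whose minimal polynomial has degree $n\ge7$, and let $(B,C)$ have a joint probability density. Then $(W,B,C)$ is almost surely rigid and of order $n$.
\end{theorem}

The hypothesis holds, for example, if $W$ has seven distinct eigenvalues. The network may be sparse, undirected or empirically measured.

\begin{proof}
Write $F=P/Q$, where $Q$ is the minimal polynomial and $\deg P<n$. For almost every $B$, the vectors $B,WB,\ldots,W^{n-1}B$ are independent. The linear map $C\mapsto P$ is then onto the real polynomials of degree less than $n$. So $P$ almost surely avoids any given proper algebraic subset of this $n$-dimensional space.

In particular, $P$ is almost surely coprime to $Q$ and has $n-1$ distinct roots. It is also almost surely not of the form $v(Q-f)$, where $v\in\CC$ and $f$ is monic of degree $n$ with at most $n-2$ distinct roots, since these polynomials depend on at most $n-1$ parameters. Thus $F(z)=v$ has at least $n-1$ distinct solutions for every finite $v$. At least $n-2\ge5$ of them are simple, which gives (b).

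The monodromy group is generated by loops around finite values, and each such loop acts trivially or as a transposition. A transitive group generated by transpositions is the full symmetric group, which gives (a).
\end{proof}

\section{Networks with discrete weights: counting motifs modulo a prime}
\label{S:prime}

We now prove Theorem~\ref{TH:main}, where there are no continuous parameters to vary. Put
\[
Q(z)=\det(zI-A),\quad P(z)=c^\tsp\mathrm{adj}(zI-A)\,b.
\]
Then $F=P/Q=\sum_{k\ge0}(c^\tsp A^kb)z^{-k-1}$, and the coefficients are weighted counts of chains. They are integers, so they can be reduced modulo a prime.

Fix a prime $\ell>1/\alpha$. We call a random matrix over the finite field $\FF_\ell$ \emph{balanced} if its diagonal is fixed, its other entries are independent, and none of those entries takes any one value with probability above $1-\alpha$. The reduction of $A$ is balanced. Until Sec.~\ref{S:lift} we work over $\FF_\ell$ with an arbitrary balanced matrix, and $N$ is large. Implied constants may depend on $\alpha$, $\ell$ and, where it appears, a fixed integer $k$.

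We use two lemmas, proved in Appendices~\ref{A:uniform} and~\ref{A:coprime}. The first says that the values of $F$ behave like those of a random function.

\begin{lemma}
\label{TH:uniform}
There is a constant $\delta=\delta(\alpha,\ell)>0$ with the following property. For every monic $f\in\FF_\ell[z]$ with $1\le\deg f\le\delta N$ and every residue $y$ modulo $f$,
\begin{multline*}
\Pr\big[\gcd(Q,f)=1,\ P\equiv yQ \bmod f\big]\\
=\ell^{-\deg f}\Big(1+O\Big(\exp(-\delta N)+\sum_{\pi\mid f}\ell^{-\deg\pi}\Big)\Big).
\end{multline*}
The sum is over the monic irreducible factors of $f$.
\end{lemma}

\begin{lemma}
\label{TH:coprime}
The polynomials $P$ and $Q$ are coprime over $\FF_\ell$ with probability at least $1-16/\ell-o(1)$.
\end{lemma}

\subsection{Simple solutions}

\begin{lemma}
\label{TH:simple}
With probability $1-o(1)$, the polynomial $Q$ and all the polynomials $P-wQ$, $w\in\FF_{\ell^{12}}$, have at least five simple roots each in $\overline{\FF}_\ell$.
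\end{lemma}

\begin{proof}
Fix $w$. Consider the monic irreducible polynomials $\pi$ whose degree $r$ is a multiple of $12$ with $\sqrt N\le r\le\delta N/4$. Choose one root $x$ of each. Let $E_\pi$ be the event that $Q(x)\ne0$, $F(x)=w$ and $F'(x)\ne0$.

The map $y\mapsto(y(x),y'(x))$ is a bijection from the residues modulo $\pi^2$ to $\FF_{\ell^r}^2$. Lemma~\ref{TH:uniform}, with moduli $\pi^2$ and $\pi_1^2\pi_2^2$, therefore gives
\begin{gather*}
\Pr E_\pi=(1+o(1))\ell^{-r},\\
\Pr(E_{\pi_1}\cap E_{\pi_2})=(1+o(1))\Pr E_{\pi_1}\Pr E_{\pi_2},
\end{gather*}
uniformly for $\pi_1\ne\pi_2$. There are $(1+o(1))\ell^r/r$ monic irreducible polynomials of degree $r$. The expected number of events that occur is thus asymptotic to $(\log N)/24$, and by Chebyshev's inequality at least one occurs with probability $1-o(1)$.

The corresponding $x$ is a simple root of $P-wQ$, and so are its $r/12\ge5$ conjugates over $\FF_{\ell^{12}}$. A union bound covers the $\ell^{12}$ values of $w$.

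Finally, $A+bc^\tsp$ is also balanced, and its pair of polynomials is $(P,Q-P)$. Applying the result to this matrix with $w=-1$ proves the claim for $Q$.
\end{proof}

\subsection{Counting points with a common value}

Let $q=\ell^r$. Define $Z_{k,r}$ as the number of tuples $(w;x_1,\ldots,x_k)$ over $\FF_q$ such that $w$ lies in no proper subfield, the $x_i$ are distinct, and
\[
Q(x_i)\ne0,\quad F(x_i)=w\qquad(1\le i\le k).
\]

\begin{lemma}
\label{TH:count}
For fixed $k$ and $2kr\le\delta N$,
\[
\Pr\big[\,|Z_{k,r}-q|>q/2\,\big]=O\big(q^{-1/2}+\exp(-\delta N)\big).
\]
\end{lemma}

\begin{proof}
Write $\xi=q^{-1/2}+\exp(-\delta N)$. In a counted tuple each $x_i$ generates $\FF_q$, because $w$ does. No two of the $x_i$ are conjugate over $\FF_\ell$, since a field automorphism sending one to the other would fix $w$.

At most $2\sqrt q$ elements lie in proper subfields. Hence $q^{k+1}(1+O(q^{-1/2}))$ tuples meet these necessary conditions. Apply Lemma~\ref{TH:uniform} to the product of the minimal polynomials of the $x_i$. By the Chinese remainder theorem, each of these tuples is counted with probability $q^{-k}(1+O(\xi))$. So $\EV Z_{k,r}=q(1+O(\xi))$, and the same holds with $k$ replaced by any $j\le2k$.

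The square $Z_{k,r}^2$ counts pairs of tuples. Pairs in which no $x_i$ is conjugate to any $x'_j$ contribute at most $q^2(1+O(\xi))$ to its expectation, by the same argument. For any other pair, apply one of the $r$ field automorphisms to the second tuple so that the two share a point. They then have the same $w$, and their union is counted by some $Z_{j,r}$ with $k\le j<2k$. These pairs contribute $O(rq)$. The variance is therefore $O(\xi q^2)$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{The monodromy group modulo $\ell$}

We need two published results. Weil's theorem states that a smooth, projective, absolutely irreducible curve of genus $g$ over $\FF_q$ has at least $q+1-2g\sqrt q$ rational points~\cite{Stichtenoth}. A consequence of the classification of finite simple groups is that a $4$-transitive permutation group on more than $24$ points contains the alternating group~\cite{Cameron}.

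\begin{lemma}
\label{TH:group}
With probability at least $1-16/\ell-o(1)$, the polynomials $P$ and $Q$ are coprime, $Q-tP$ is separable over $\overline{\FF}_\ell(t)$, and its Galois group $\Gamma$ over that field contains the alternating group on $N$ points.
\end{lemma}

\begin{proof}
Set
\begin{gather*}
r_0=\lfloor\sqrt N\rfloor,\quad r_1=\lfloor\delta N/16\rfloor,\\
M=\lceil32/\delta\rceil,\quad K=M^2+3.
\end{gather*}
For large $N$ we have $N/r_1\le M$ and $r_0\le r_1$. With the stated probability, the conclusions of Lemmas~\ref{TH:coprime} and~\ref{TH:simple} hold and, by Lemma~\ref{TH:count} and a union bound,
\begin{align}
Z_{k,r}&\le\tfrac32\ell^r\quad(2\le k\le4,\ r_1<r\le2r_1),\label{E:upper}\\
Z_{K,r_0}&\ge\tfrac12\ell^{r_0}.\label{E:lower}
\end{align}
The rest of the argument is deterministic. The function $F$ has degree $N$. It has a simple zero, so it is separable and has at most $2N-2$ critical values.

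Let $\mathcal X_k$ be the curve of tuples $(w;x_1,\ldots,x_k)$ in which the $x_i$ are distinct, $F(x_i)=w$, and $w$ is neither $0$, $\infty$ nor a critical value. It is an unramified cover of an open part of the $w$-line. Its components over $\overline{\FF}_\ell$ are disjoint smooth curves. They correspond to the orbits of $\Gamma$ on ordered $k$-tuples of distinct points of a fiber, and the degree of a component over the $w$-line is the size of its orbit.

The Frobenius map $x\mapsto x^\ell$ permutes the components and preserves their degrees. Call a component, or its orbit, \emph{short} if its period under this permutation is at most $r_1$, and \emph{long} otherwise. Point counts control only the short components, so the long ones will need a separate argument.

\emph{For $2\le k\le4$ there is at most one short component.} A short component has a period dividing some $r\in(r_1,2r_1]$, so it is defined over $\FF_q$ with $q=\ell^r$. It is open in the variety given by the equations $P(x_i)=wQ(x_i)$. By B\'ezout's theorem its closure has degree at most $(N+1)^k$. Its genus and the number of points missing from its smooth projective model are therefore $N^{O(1)}$. At most $2\sqrt q\,N^k$ of its rational points have $w$ in a proper subfield. By Weil's theorem it contributes at least
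\[
q-N^{O(1)}\sqrt q=(1-o(1))q
\]
to $Z_{k,r}$. By Eq.~\eqref{E:upper}, at most one component is defined over each such $\FF_q$. The Frobenius conjugates of a component are defined over the same field, so every short component has period one. Two short components would then be defined over a common $\FF_q$, which is impossible.

\emph{One fiber contains many points that give short tuples.} Critical values contribute at most $2N^{K+1}$ to $Z_{K,r_0}$. By Eq.~\eqref{E:lower}, some noncritical $w_0\neq0$ has $K$ distinct preimages $x_1,\ldots,x_K$ in $\FF_{\ell^{r_0}}$. A tuple formed from these points is fixed by the $r_0$-th power of Frobenius, so its component is short. We let $\Gamma$ act on the fiber over $w_0$.

\emph{There are no long components for $k\le4$.} The group $\Gamma$ is transitive, since $\mathcal X_1$ is an open part of a line. Suppose it is $(k-1)$-transitive, with $2\le k\le4$. The subgroup $H$ that fixes $x_1,\ldots,x_{k-2}$ is transitive on the other points of the fiber. The orbits of $\Gamma$ on $k$-tuples correspond to the orbits of $H$ on ordered pairs of these other points.

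View each such orbit as a directed graph. It has constant out-degree, proportional to the size of the orbit, and the out-neighbors of a point $x$ form one orbit of its stabilizer $H_x$. The out-degrees of all these graphs sum to less than $N$. The unique short graph joins any two of $x_{k-1},\ldots,x_K$ in both directions. It is therefore symmetric and has out-degree at least $K-3=M^2$.

Suppose a long graph exists. Every long graph has more than $r_1$ Frobenius conjugates, all long and of equal out-degree. Hence each long graph has out-degree less than $M$, and the long out-degrees sum to more than $r_1$.

Write $x\sim x'$ if $x=x'$ or $(x,x')$ belongs to a long graph. This relation is symmetric. It is also transitive. Indeed, the points reached from $x$ by a step in one given long graph followed by a step in another form an $H_x$-invariant set of fewer than $M^2$ points. That set cannot meet the short out-neighborhood of $x$, which is a single $H_x$-orbit of size at least $M^2$.

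Each equivalence class has more than $r_1$ points, so there are fewer than $M$ classes. But $x_{k-1},\ldots,x_K$ are more than $M$ inequivalent points. This contradiction shows that $\Gamma$ is $k$-transitive. By induction $\Gamma$ is $4$-transitive, and so it contains the alternating group.
\end{proof}

\subsection{Return to the complex plane}
\label{S:lift}

\begin{proof}[Proof of Theorem~\ref{TH:main}]
Regard $P$ and $Q$ as integer polynomials again, and suppose their reductions satisfy the conclusions of Lemmas~\ref{TH:simple} and~\ref{TH:group}. Since $Q$ is monic and the reductions are coprime, $P$ and $Q$ are coprime. The network thus has full order. Fix an extension of the $\ell$-adic valuation to $\overline{\QQ}$. We check the two conditions of Theorem~\ref{TH:criterion}.

For (a) we use the reduction theorem for Galois groups~\cite{Lang}: if a monic polynomial over an integrally closed domain has separable reduction modulo a maximal ideal, then the Galois group of the reduction embeds, as a permutation group, in that of the polynomial. Apply it to $Q-tP$ over the ring of the Gauss valuation of $\overline{\QQ}(t)$, whose residue field is $\overline{\FF}_\ell(t)$. The Galois group over $\overline{\QQ}(t)$ then contains the alternating group. It equals the Galois group over $\CC(t)$.

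For (b), call $v\in\CC\cup\{\infty\}$ \emph{bad} if $F(z)=v$ has at most four simple solutions. The index above a bad value is at least $(N-4)/2$. The indices sum to $2N-2$, so for $N>16$ there are at most four bad values. Automorphisms of $\CC$ permute them, so each is $\infty$ or an algebraic number of degree at most four.

If a bad $v$ is integral at our valuation, its residue $w$ lies in $\FF_{\ell^{12}}$, and $P-vQ$ reduces to $P-wQ$. Otherwise $Q-P/v$ reduces to $Q$. In both cases the reduction has five simple roots. Factoring over $\overline{\QQ}$ shows that each simple root of the reduction is the residue of a simple root of the original polynomial. Hence no value is bad.

The probability that the theorem's conclusion fails is therefore at most $16/\ell+o(1)$, where the $o(1)$ term depends only on $\alpha$, $\ell$ and $N$. Since $\ell$ can be arbitrarily large, this probability tends to zero uniformly.
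\end{proof}

\section*{Summary}

The motif cumulant formula of~\cite{Hu} combines node dynamics and connectivity into one transfer function. We have shown that in typical dense directed networks the two can be separated again, for every admissible node filter and every nonzero coupling strength. Among rigid networks of full order with uniform weights and no self-connections, the response fixes the number of nodes, their filter, the eigenvalues of the connectivity, and all chain and cycle motif cumulants. In this setting, whether a timescale or resonance comes from the nodes or from the wiring is decided by a single input and a single output.

The result has definite limits. It recovers motif statistics, and we do not claim that it recovers the wiring diagram. It also uses the exact response of a finite network. In an \ER{} network the cumulants $\kappa_{n\ge2}$ vanish as $N$ grows~\cite{Hu}, so the information lies in small corrections to proportional feedback, and we have not bounded the precision needed to extract it.

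Sparse and undirected networks are covered here only through the criterion of Theorem~\ref{TH:criterion} and the random weights of Theorem~\ref{TH:weights}. Whether they are typically rigid with uniform weights remains open, as does the corresponding question for several populations with different unknown filters.

\appendix

\section{Proof of Lemma~\ref{TH:uniform}}
\label{A:uniform}

We adapt Wood's method for computing moments of random cokernels~\cite{Wood} to spaces whose dimension is proportional to $N$. We also use an observation of Odlyzko~\cite{Odlyzko}. If vectors $v_j$, $j\ne i$, span a space of dimension $\nu$ over $\FF_\ell$, then for every vector $\tau$,
\begin{equation}
\Pr\Big[\sum_jA_{ij}v_j=\tau\Big]\le(1-\alpha)^\nu.
\label{E:odlyzko}
\end{equation}
To see this, condition on all entries except the $\nu$ that multiply a basis.

Let $U$ be a vector space over $\FF_\ell$, let $v=(v_1,\ldots,v_N)\in U^N$, and let $\epsilon>0$. A nonzero linear form $\phi$ on $U$ is \emph{light} for $v$ if $\phi(v_j)\ne0$ for at most $\epsilon N$ indices $j$. We call $v$ \emph{spread} if it has no light form. The coordinates of a spread vector span $U$.

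\begin{lemma}
\label{TH:spread}
There are $\epsilon,\delta_1>0$ and $0<\eta\le\log2$ such that the following hold whenever $1\le\dim U\le\delta_1N$.
\begin{enumerate}
\item[(i)] If $v$ is spread, then for every $\tau\in U^N$,
\[
\Pr[Av=\tau]=|U|^{-N}\big(1+O(\exp(-\eta N))\big).
\]
\item[(ii)] The vectors that are not spread form a fraction $O(\exp(-\eta N))$ of $U^N$.
\item[(iii)] The sum of $\max_\tau\Pr[Av=\tau]$, over all $v$ that are not spread but whose coordinates span $U$, is $O(\exp(-\eta N))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be a nontrivial additive character of $\FF_\ell$. By compactness, there is $\rho=\rho(\alpha,\ell)\in(0,1)$ such that $|\EV\psi(aA_{ij})|\le\rho$ for $i\ne j$ and $a\neq0$. Put $\theta=-\log(1-\alpha)\le\log2$. Choose $\epsilon$ so small that at most $\exp(\theta N/4)$ vectors in $\FF_\ell^N$ have at most $\epsilon N$ nonzero entries. Then choose $\delta_1$ with
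\[
\ell^{\delta_1}\le\min\{\exp(\theta/4),\rho^{-\epsilon/2}\}.
\]

Let $d=\dim U$. Let $\Lambda$ be the span of the light forms of $v$, with dimension $\nu$. We can specify $v$ by choosing $\nu$ independent light forms, their values on the $v_j$, and the values of $d-\nu$ complementary forms. The number of $v$ with a given $\nu$ is therefore at most
\begin{equation}
\exp(\nu\theta N/2)\,\ell^{(d-\nu)N}.
\label{E:number}
\end{equation}
Summing over $\nu\ge1$ gives (ii).

Next apply Fourier inversion on $U$ to row $i$. Each form outside $\Lambda$ has a Fourier coefficient of modulus at most $\rho^{\epsilon N-1}$. The forms in $\Lambda$ detect the event $D_i$ that $\phi((Av)_i-\tau_i)=0$ for all $\phi\in\Lambda$. Hence
\begin{equation}
\Pr[(Av)_i=\tau_i]=\ell^{-d}\big(\ell^\nu\Pr D_i+O(\rho^{\epsilon N/2})\big).
\label{E:row}
\end{equation}
The rows are independent, so the case $\nu=0$ gives (i).

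If the $v_j$ span $U$, then some $\nu$ of them give a basis of the dual of $\Lambda$. By Eq.~\eqref{E:odlyzko}, $\Pr D_i\le(1-\alpha)^{\nu-1}$ for those $\nu$ indices, and $\Pr D_i\le(1-\alpha)^\nu$ for all others. Since $\ell(1-\alpha)\ge1$, the errors in Eq.~\eqref{E:row} change the product of these bounds by a factor $1+o(1)$. Thus
\[
\Pr[Av=\tau]\le2\,\ell^{(\nu-d)N}\exp(-\nu\theta(N-1)).
\]
Multiplying by Eq.~\eqref{E:number} and summing over $\nu\ge1$ gives (iii).
\end{proof}

\begin{lemma}
\label{TH:module}
There is $\delta_2>0$ with the following property. Let $V$ be a nonzero $\FF_\ell[z]$-module with at most two generators and dimension at most $\delta_2N$, and let $\beta,y\in V$. Consider the $v\in V^N$ such that
\begin{equation}
(z-A)v=b\beta,\qquad c^\tsp v=y,
\label{E:system}
\end{equation}
and such that $\beta,v_1,\ldots,v_N$ generate $V$ as a module. Their expected number is $|V|^{-1}(1+O(\exp(-\eta N/2)))$.
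\end{lemma}

\begin{proof}
Let $U$ be the linear span of the $v_j$. Exactly $|V|^{N-1}$ vectors satisfy $c^\tsp v=y$. By Lemma~\ref{TH:spread}, those with $U=V$ contribute $|V|^{-1}+O(\exp(-\eta N))$.

Now consider a solution with $U\ne V$. Equation~\eqref{E:system} gives $zv_i-b_i\beta\in U$ for all $i$. If $\beta$ were in $U$, then $U$ would be a submodule containing a generating set, which is impossible. We may therefore choose a linear form $\omega$ on $V$ that vanishes on $U$ and has $\omega(\beta)=1$. Then
\begin{equation}
\omega(zv_i)=b_i\quad\text{for all }i,
\label{E:constraint}
\end{equation}
and $U$ is invariant under the operator $Tu=zu-\omega(zu)\beta$.

A $T$-invariant subspace that contains $\beta$ is also invariant under $z$. So, as an $\FF_\ell[T]$-module, $V$ is generated by $\beta$ and its two original generators. Over a principal ideal domain, a submodule needs no more generators than the whole module. Hence there are at most $|V|^4$ possible pairs $(\omega,U)$.

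Fix one such pair. Since $b\ne0$, the form $u\mapsto\omega(zu)$ is nonzero on $U$, and Eq.~\eqref{E:constraint} restricts $v$ to a fraction $\ell^{-N}$ of $U^N$. By parts (i) and (iii) of Lemma~\ref{TH:spread}, this pair contributes $O(\ell^{-N}+\exp(-\eta N))$.

The total error is $O(|V|^4\exp(-\eta N))$. It suffices to take $\delta_2\le\delta_1$ with $\ell^{5\delta_2}\le\exp(\eta/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{TH:uniform}]
Take $\delta=\min\{\delta_2,\eta\}/2$ and write $\cR_f=\FF_\ell[z]/(f)$. Let $J$ be the number of solutions of Eq.~\eqref{E:system} with $V=\cR_f$ and $\beta=1$. By Lemma~\ref{TH:module},
\[
\EV J=|\cR_f|^{-1}\big(1+O(\exp(-\delta N))\big).
\]
When $Q$ is coprime to $f$, the matrix $z-A$ is invertible over $\cR_f$, and $J$ is the indicator of $P\equiv yQ$.

Suppose instead that an irreducible factor $\pi$ of $f$ divides $Q$. Then at least $|\cR_\pi|-1$ nonzero vectors $v'\in\cR_\pi^N$ satisfy $(z-A)v'=0$. Each pair $(v,v')$ is counted in Lemma~\ref{TH:module} with $V=\cR_f\oplus\cR_\pi$, $\beta=(1,0)$ and right-hand side $(y,y')$ for some $y'\in\cR_\pi$. Summing over $y'$, the expected number of pairs is $O(|\cR_f|^{-1})$. Therefore
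\[
\EV\big[J\,\mathbf 1_{\pi\mid Q}\big]=O\big(|\cR_f|^{-1}|\cR_\pi|^{-1}\big).
\]
The probability in the lemma differs from $\EV J$ by at most the sum of these terms over $\pi$.
\end{proof}

\section{Proof of Lemma~\ref{TH:coprime}}
\label{A:coprime}

\begin{proof}
Let $\lambda\in\overline{\FF}_\ell$ be a common root of $P$ and $Q$, of degree $r$ over $\FF_\ell$. If its eigenspace has dimension at least two, it contains an eigenvector $v$ with $c^\tsp v=0$. Otherwise $\mathrm{adj}(\lambda I-A)=v\tilde v^\tsp$ for a right eigenvector $v$ and a left eigenvector $\tilde v$, and $P(\lambda)=(c^\tsp v)(\tilde v^\tsp b)$.

The transpose of a balanced matrix is balanced. It therefore suffices to show that, with probability at least $1-8/\ell-o(1)$, there is no $\lambda$ and nonzero $v\in\FF_\ell(\lambda)^N$ with
\begin{equation}
Av=\lambda v,\qquad c^\tsp v=0.
\label{E:hidden}
\end{equation}

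First suppose $r\le\delta N$. Apply Lemma~\ref{TH:module} with $V=\FF_\ell(\lambda)$, on which $z$ acts as $\lambda$, and with $\beta=y=0$. The expected number of nonzero solutions is at most $2\ell^{-r}$. If there is one, there are at least $\ell^r-1$. There are at most $\ell^r$ choices of $\lambda$ of degree $r$, so the total probability of this case is at most
\[
\sum_{r\ge1}\frac{2}{\ell^r-1}\le\frac8\ell.
\]

Now suppose $r>\delta N$. For any matrix over $\FF_\ell$, the coordinates of an eigenvector with eigenvalue $\lambda$ span a nonzero $\FF_\ell$-space that is stable under multiplication by $\lambda$. That space has dimension at least $r$.

Relabel the nodes so that $c_N=1$, and condition on the last column of $A$. The matrix
\[
A'_{ij}=A_{ij}-A_{iN}c_j\qquad(i,j<N)
\]
is then balanced and independent of the last row of $A$. If $v$ solves Eq.~\eqref{E:hidden}, its first $N-1$ coordinates form an eigenvector of $A'$ with eigenvalue $\lambda$, and they determine $v_N$.

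Consider first the case in which this eigenspace of $A'$ is a line. Given $A'$, there are at most $N$ choices of $\lambda$, and each fixes $v$ up to scale. By Eq.~\eqref{E:odlyzko}, the last row of $Av=\lambda v$ holds with probability at most $(1-\alpha)^{\delta N}$ for each choice.

In the remaining case, let $A'_k$ be the leading $k\times k$ block of $A'$. Take the least $k$ for which the $\lambda$-eigenspace of $A'_k$ has dimension at least two. That space contains a nonzero vector $(u,0)$ whose last coordinate vanishes. Then $u$ spans the $\lambda$-eigenspace of $A'_{k-1}$, and $\sum_{j<k}A'_{kj}u_j=0$. For fixed $k$ and given $A'_{k-1}$, there are at most $N$ choices of $\lambda$ and of $u$ up to scale. Each satisfies this equation with probability at most $(1-\alpha)^{\delta N}$.

Summing over $k$, all degrees $r>\delta N$ together have probability $O(N^2(1-\alpha)^{\delta N})=o(1)$.
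\end{proof}

\end{document}
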